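# A Short Proof of the Guarantee for Quantized Diagonal Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors with little energy must quantize their readings before a classifier can use them. Du et al. (2016) proposed a quantization scheme for diagonal linear discriminant analysis and stated that its error is within $O(\epsilon)$ of the optimum. We give a short, self-contained proof with explicit constants, in which one lemma on clipping handles both training rounds. The proof also lowers the second-round sample requirement from order $1/\epsilon^2$ to order $1/\epsilon$. An example shows that the doubly logarithmic terms omitted from the original first-round condition must be allowed to depend on $\epsilon$.

## 1. Introduction

We consider a fusion center that learns and applies a linear classifier while receiving only a few bits per reading from each sensor, as in a brain-computer interface. Du et al. (2016) gave a scheme for this task based on Diagonal Linear Discriminant Analysis (DLDA). A first training round finds the scale of each feature, a second estimates the weights, and test features are quantized with dithering. Their main result, Theorem 2, says how many bits and samples suffice for near-optimal error.

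Our proof rests on one observation: a uniform quantizer clips its input and then rounds it. Clipping shrinks the mean and standard deviation of a Gaussian by a controlled *factor*. Rounding moves their empirical versions by at most half a step. Thus we never compute a moment of a quantized Gaussian, sum over quantization cells, or estimate a fourth moment. The resulting relative errors in the weights translate into classification error with no loss in the dimension.

Two qualifications should be stated at the outset. First, the original bit counts omit unspecified $\log\log$ terms. We prove the theorem with these terms explicit, and one of them is of order $\log\log(1/\epsilon)$ in the first round. Sec. 4 shows that the statement is false if its first-round requirements are read as independent of $\epsilon$. Second, the text of Du et al. available to us contains no proof, and we know of none elsewhere. We therefore cannot offer a line-by-line comparison with an earlier proof.

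### 1.1. Related Works

The scheme, its bit allocation and the mean-square bound behind that allocation are due to Du et al. (2016). Mahzoon et al. (2014) and Hanna et al. (2019) quantize features for a classifier that is already trained. Cai & Wei (2020) and Kumar & Vatedka (2025) study mean estimation under communication constraints, which is a different objective from ours.

The individual devices in our proof are known. Integration by parts for a distorted Gaussian goes back to Bussgang (1952), and the variance lower bound it gives is a case of Cacoullos (1982). Symmetry of the noise is used to control clipping bias by Chen et al. (2020), and related clipping identities appear in Marshall et al. (2024). The properties of dithering are classical (Schuchman, 1964). Girard (2009) showed that the excess error of a Gaussian linear rule is quadratic in its angle to the optimal rule. We prove the forms we need. Our contribution is the combined argument, including the treatment of sensors whose noise the first round cannot resolve.

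## 2. Notation and Problem Statement

There are $m$ sensors and two equally likely classes. Given the class, the features $X_i$ are independent, with law $\mathcal N(-\mu_i,\sigma_i^2)$ in class 1 and $\mathcal N(\mu_i,\sigma_i^2)$ in class 2, where $\mu_i,\sigma_i>0$. Put $a_i=\mu_i/\sigma_i$ and $w_i=\mu_i/\sigma_i^2$. Logarithms are natural unless marked, and $Z$ is a standard Gaussian with distribution function $\Phi$ and density $\phi$.

For $\widehat{\mathbf w}\ne\mathbf 0$, the rule that answers class 2 when $\widehat{\mathbf w}^\top\mathbf X>0$ has error

$$
\Phi(-\rho),\qquad\text{where}\quad \rho=\frac{\mathbf v^\top\mathbf a}{\|\mathbf v\|},\quad v_i=\hat w_i\sigma_i. \tag{1}
$$

The likelihood ratio is $\exp(2\mathbf w^\top\mathbf X)$, so the least possible error is $opt=\Phi(-\|\mathbf a\|)$.

The *quantizer with range $B$ and $r\ge1$ bits* maps its input to the nearest of $2^r$ equally spaced points running from $-B$ to $B$. Its step is

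$$
d=\frac{2B}{2^r-1}\le 4B\,2^{-r}.
$$

We use the tail bound $\Pr(|Z|\ge t)\le e^{-t^2/2}$ for $t\ge0$, and the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013, Secs. 3.7 and 5.4). These say that if $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then

$$
\operatorname{Var}F\le\ell^2,\qquad \Pr\big(|F-\mathbf EF|>\ell t\big)\le2e^{-t^2/2}\quad(t\ge0). \tag{2}
$$

## 3. Analysis of Active Learning for Quantized DLDA

### 3.1. Quantized Training

We first recall the training scheme of Du et al. Samples from class 1 are negated, so sensor $i$ supplies independent $\mathcal N(\mu_i,\sigma_i^2)$ readings. Empirical variances are normalized by the number of samples.

The first round starts from guesses $\mu_i^{init},\sigma_i^{init}$. It quantizes $n_1$ samples with $R_i^{init}$ bits and range

$$
B_i^{init}=\mu_i^{init}+2\max\Big(R_i^{init}\log\frac{\sigma_i^{init}}{\mu_i^{init}},\,1\Big)\sigma_i^{init}.
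$$

Let $\tilde\mu_i,\tilde\sigma_i$ be the empirical mean and standard deviation of the output. The second round quantizes $n_2$ fresh samples with $\widetilde R_i$ bits and range

$$
\widetilde B_i=\tilde\mu_i+2L\max\Big(\log\frac{\tilde\sigma_i}{\tilde\mu_i},\,1\Big)\tilde\sigma_i,\qquad L=\log\frac m\epsilon .
$$

Its empirical mean and standard deviation $\hat\mu_i,\hat\sigma_i$ give the weights $\hat w_i=\hat\mu_i/\hat\sigma_i^2$.

The original description leaves zero variances undefined. We take $\log0=-\infty$. If some sensors have $\hat\sigma_i=0$, their weights are formally infinite, and we let $\widehat{\mathbf w}$ be any nonzero nonnegative vector supported on those sensors.

One lemma covers both rounds.

**Lemma 1.** *Quantize $n$ independent $\mathcal N(\mu,\sigma^2)$ samples, $\mu>0$, with range $B>0$ and step $d$. Let $M$ and $S$ be the empirical mean and standard deviation of the output. For $\lambda\ge1$ put*

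$$
q=\Pr(\mu+\sigma|Z|<B),\qquad \Delta=\frac d2+3\sigma\sqrt{\frac\lambda n}.
$$

*With probability at least $1-4e^{-\lambda}$,*

$$
q\mu-\Delta\le M\le\mu+\Delta,\qquad q\sigma-\Delta\le S\le\sigma+\Delta,\qquad M\ge\min(\mu,B)-\sigma-\Delta .
$$

*Proof.* Let $f$ clip to $[-B,B]$, let $Y=f(\mu+\sigma Z)$, and let $s$ be the standard deviation of $Y$. Since $f$ is odd, $\mathbf Ef(\sigma Z)=0$, and so

$$
\mathbf EY=\int_0^\mu\Pr(|u+\sigma Z|<B)\,du\in[q\mu,\mu].
$$

Since $f$ is 1-Lipschitz, $\mathbf E(Y-f(\mu))^2\le\sigma^2$. This gives both $s\le\sigma$ and $\mathbf EY\ge\min(\mu,B)-\sigma$. By Cauchy–Schwarz and integration by parts,

$$
s\ge\mathbf E[YZ]=\sigma\Pr(|\mu+\sigma Z|<B)\ge q\sigma .
$$

It remains to show that, with the stated probability,

$$
|M-\mathbf EY|\le\Delta,\qquad |S-s|\le\Delta. \tag{3}
$$

The mean and standard deviation of a vector in $\mathbb R^n$ are $n^{-1/2}$-Lipschitz functions of it. Let $M_0,S_0$ be their values on the clipped but unrounded samples. Rounding moves each sample by at most $d/2$, so $|M-M_0|$ and $|S-S_0|$ are at most $d/2$. By (2), with probability at least $1-4e^{-\lambda}$, both $M_0$ and $S_0$ are within $\sigma\sqrt{2\lambda/n}$ of their expectations. Finally, $\mathbf EM_0=\mathbf EY$, while $\mathbf ES_0^2=(1-1/n)s^2$ and (2) give

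$$
0\le s^2-(\mathbf ES_0)^2=\frac{s^2}n+\operatorname{Var}S_0\le\frac{2\sigma^2}n .
$$

Hence $|s-\mathbf ES_0|\le\sigma\sqrt{2/n}$. Since $\sqrt{2\lambda}+\sqrt2\le3\sqrt\lambda$, (3) follows. ∎

### 3.2. Quantized Prediction

Given ranges $b_i$ and a total budget of $R$ bits, the scheme takes real numbers $R_i^*$ that solve

$$
\min\ \sum_i\hat w_i^2b_i^2\,4^{-R_i^*}\qquad\text{s.t.}\quad\sum_iR_i^*=R,\quad R_i^*\ge1, \tag{4}
$$

and rounds them to integers $R_i$. Du et al. round to the nearest integer, and our proof allows either direction. Sensor $i$ uses the quantizer with range $b_i$ and $R_i$ bits, whose step we call $d_i$. It adds independent uniform noise on $[-d_i/2,d_i/2]$ to $X_i$ and quantizes the sum to $\widehat X_i$. The classifier $\widehat C$ answers class 2 when $\widehat{\mathbf w}^\top\widehat{\mathbf X}>0$.

We do not need the closed-form solution of (4). It is enough to compare it with one other allocation.

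**Theorem 1.** *Fix $\widehat{\mathbf w}\ne\mathbf 0$. Suppose that $\sum_i\widetilde R_i\le R$ and that, for every $i$,*

$$
\widetilde R_i\ge1,\qquad \Pr(|X_i|>b_i)\le\epsilon/m,\qquad 4b_i2^{-\widetilde R_i}\le\epsilon\sigma_i .
$$

*Then $\widehat{\mathbf w}^\top\widehat{\mathbf X}$ and $\widehat{\mathbf w}^\top\mathbf X$ differ in sign with probability at most $3\epsilon$.*

*Proof.* Except with probability $\epsilon$, we have $|X_i|\le b_i$ for all $i$. Condition on such an $\mathbf X$. If $X_i$ lies between the grid points $g$ and $g+d_i$, then $\widehat X_i$ equals $g+d_i$ with probability $(X_i-g)/d_i$, and equals $g$ otherwise. So the errors $\widehat X_i-X_i$ are independent and centered, with variances at most $d_i^2/4\le16b_i^24^{-R_i^*}$. Extra bits only decrease the objective of (4), so minimality gives

$$
\mathbf E\Big[\big(\widehat{\mathbf w}^\top(\widehat{\mathbf X}-\mathbf X)\big)^2\,\Big|\,\mathbf X\Big]\le16\sum_i\hat w_i^2b_i^2\,4^{-\widetilde R_i}\le\epsilon^2\|\mathbf v\|^2 .
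$$

Put $T=\widehat{\mathbf w}^\top\mathbf X/\|\mathbf v\|$. By Chebyshev's inequality, the conditional probability of a sign change is at most $\min(1,\epsilon^2/T^2)$. Unconditionally, $T$ is a mixture of unit-variance Gaussians, so its density is below $1/2$. The total probability is therefore at most

$$
\epsilon+\frac12\int_{\mathbb R}\min(1,\epsilon^2/t^2)\,dt=3\epsilon. \qquad ∎
$$

### 3.3. The Guarantee

Define

$$
K_i=\frac{\mu_i^{init}+\sigma_i^{init}}{\mu_i},\qquad \kappa_i=a_i+\frac1{a_i},\qquad \lambda=\log\frac{8m}\delta,\qquad A=4\sqrt{\log\frac1\epsilon}.
$$

As in the original model, the budget $R$ also covers training, so $\sum_i\widetilde R_i\le R$. Du et al. ask that $|X_i|\le b_i$ with high probability but give no formula for $b_i$. Some upper bound is also needed, and we allow any ranges with

$$
\Pr(|X_i|>b_i)\le\epsilon/m,\qquad b_i\le H_i:=2L\log(2\kappa_i)(\mu_i+\sigma_i). \tag{5}
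$$

We also allow the data-driven choice $b_i=L(\hat\mu_i+\hat\sigma_i)$, for which (5) is verified in the proof.

**Theorem 2.** *Let $0<\epsilon\le1/100$ and $0<\delta<1$. Suppose that for every $i$ we have $\mu_i\le\mu_i^{init}$, $\sigma_i\le\sigma_i^{init}$, and*

$$
\frac{2^{R_i^{init}}}{R_i^{init}}\ge40K_i\log(eK_i)\min(1+a_i,A),\qquad n_1\ge900\lambda\,(1+a_i^{-2}), \tag{6}
$$

$$
2^{\widetilde R_i}\ge\frac{16L\,\kappa_i\log(2\kappa_i)}{\epsilon},\qquad n_2\ge\frac{900\lambda\,(1+a_i^{-2})}{\epsilon}. \tag{7}
$$

*Then, with probability at least $1-\delta$ over the training data,*

$$
\Pr\big(\widehat C(\widehat{\mathbf X})\ne class(\mathbf X)\big)\le opt+4\epsilon .
$$

*Proof.* Note that $L\ge4$ and $8\le A\le2L$. Call sensor $i$ *sharp* if $a_i>A$, and *regular* otherwise. We will estimate regular weights accurately. A sharp sensor is a nearly perfect classifier by itself, so its weight only needs a lower bound.

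Apply Lemma 1 to each sensor in each round, conditioning on the first round when treating the second. The total failure probability is at most $8me^{-\lambda}=\delta$. Assume no failure occurs. We drop the index $i$ in the first two steps.

**First round.** Since $\sigma^{init}/\mu^{init}\le K$,

$$
\mu+2\sigma\le B^{init}\le2R^{init}K\log(eK)\,\mu .
$$

Thus $q\ge0.95$, and (6) gives

$$
\Delta\le\frac{\mu}{10\min(1+a,A)}+\frac{\min(\mu,\sigma)}{10}.
$$

This is at most $\mu/5$ for every sensor, and at most $\sigma/5$ for a regular one. By Lemma 1,

$$
\tfrac34\mu\le\tilde\mu\le\tfrac65\mu,\qquad\tilde\sigma\le\sigma+\tfrac15\mu,\qquad\text{and}\quad\tilde\sigma\ge\tfrac34\sigma\ \text{ if regular}.
$$

In particular $\tilde\sigma/\tilde\mu\le2\kappa$. Since $\log(2\kappa)\ge1$,

$$
\tfrac34\mu\le\widetilde B\le\tfrac65\mu+2L\log(2\kappa)\big(\sigma+\tfrac15\mu\big)\le H .
$$

A regular sensor has $\mu\le2L\sigma$, so it also has $\widetilde B\ge\frac34\mu+\frac32L\sigma\ge\mu+L\sigma$.

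**Second round.** From (7) and $\mu+\sigma\le2\kappa\min(\mu,\sigma)$ we get

$$
4H\,2^{-\widetilde R}\le\epsilon\min(\mu,\sigma). \tag{8}
$$

Hence $\Delta\le(\epsilon/2+\sqrt\epsilon/10)\min(\mu,\sigma)\le0.15\sqrt\epsilon\,\min(\mu,\sigma)$. Put $\eta=\sqrt\epsilon/5$ and

$$
\theta=\frac{\hat w}{w}=\frac{\hat\mu/\mu}{(\hat\sigma/\sigma)^2}.
$$

By Lemma 1, both $\hat\mu/\mu$ and $\hat\sigma/\sigma$ are at most $1+\eta$. The lower bounds depend on the type of sensor.

- A regular sensor has $1-q\le e^{-L^2/2}\le\epsilon^2$, so both ratios are at least $1-\eta$. Since $\eta\le1/50$, it follows that $|\theta-1|\le5\eta=\sqrt\epsilon$.
- A sharp sensor has $\sigma\le\mu/8$, so $\hat\mu\ge\frac34\mu-2\sigma\ge\frac12\mu$. Therefore $\theta\ge1/4$, or else $\hat\sigma=0$.

In both cases $\frac14\mu+\frac34\sigma\le\hat\mu+\hat\sigma\le2(\mu+\sigma)$. The data-driven range thus lies between $\mu+\frac34L\sigma$ and $H$. It satisfies (5) because $e^{-9L^2/32}\le e^{-L}=\epsilon/m$.

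**Classification.** By (5) and (8), Theorem 1 applies. In view of (1), it suffices to show that $\Phi(-\rho)\le opt+\epsilon$.

Suppose all sensors are regular. Then $v_i=\theta_ia_i$ and $\rho>0$. The squared distance from $\mathbf a$ to the line spanned by $\mathbf v$ is

$$
\|\mathbf a\|^2-\rho^2\le\|\mathbf a-\mathbf v\|^2\le\epsilon\|\mathbf a\|^2 .
$$

Hence $\|\mathbf a\|\le(1+\epsilon)\rho$, and $\Phi(-\rho)-opt\le\epsilon\rho\,\phi(\rho)\le\epsilon$.

Now suppose some sensor is sharp. If any $\hat\sigma_i$ vanishes, then $\mathbf v$ is nonnegative and supported on sharp sensors, so $\rho\ge A\sum_iv_i/\|\mathbf v\|\ge A$. Otherwise let $j$ maximize $\theta_j$ among the sharp sensors. Regular sensors have $\theta_i\le2$, so $0<\theta_i\le8\theta_j$ for all $i$. Thus $\rho>0$ and

$$
\rho^2=\frac{\big(\sum_i\theta_ia_i^2\big)^2}{\sum_i\theta_i^2a_i^2}\ge\frac{\sum_i\theta_ia_i^2}{8\theta_j}\ge\frac{A^2}8 .
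$$

Either way, $\Phi(-\rho)\le e^{-A^2/16}=\epsilon$. ∎

**Comparison with the original statement.** The conclusion $opt+O(\epsilon)$ is trivial for $\epsilon>1/100$. For $x\ge4$, the inequality $2^r/r\ge x$ holds whenever $r\ge\log_2x+\log_2\log_2x+1$. So our bit conditions hold for all rates above thresholds of the form

$$
\begin{aligned}
R_i^{init}&:\quad\log_2K_i+O\big(\log\log(eK_i)+\log\log(1/\epsilon)\big),\\
\widetilde R_i&:\quad\log_2(\kappa_i/\epsilon)+O\big(\log\log(2\kappa_i)+\log\log(m/\epsilon)\big).
\end{aligned}
$$

These are the requirements $\widetilde\Omega(\log K_i)$ and $\widetilde\Omega(\log(\kappa_i/\epsilon))$ of Du et al., with the omitted $\log\log$ terms written out. Their sample requirements are

$$
n_1=\widetilde\Omega\left(\log\frac m\delta\left[\Big(\frac{\mu_i^{init}}{\mu_i}\Big)^2+\Big(\frac{\sigma_i^{init}}{\mu_i}\Big)^2+\Big(\frac{\mu_i^{init}}{\sigma_i}\Big)^4+\Big(\frac{\sigma_i^{init}}{\sigma_i}\Big)^4\right]\right),
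$$

$$
n_2=\widetilde\Omega\left(\frac{L^2}{\epsilon^2}\log\frac m\delta\,\big(a_i^4+a_i^{-4}\big)\right).
$$

The first two terms in the bracket already sum to at least $1+a_i^{-2}$, and $1+a_i^{-2}\le2(a_i^4+a_i^{-4})$. Both requirements therefore imply ours, up to absolute constants. In addition, our $n_1$ does not depend on the initial guesses, and our $n_2$ is smaller by a factor of order at least $L^2/\epsilon$.

## 4. A Two-Sensor Example

This section is not needed for Theorem 2. It shows that the factor $\min(1+a_i,A)$ in (6), which costs $O(\log\log(1/\epsilon))$ bits, cannot simply be deleted.

Take $m=2$ and $\delta=1/4$, and set all initial guesses to 1. Let $(\mu_1,\sigma_1)=(1,1/\alpha)$ and $(\mu_2,\sigma_2)=(1,1)$. Give each sensor $r$ first-round bits, where $r\ge12$ is even and $4^r\le\alpha$. Let $1800\lambda\le n_1\le e^\alpha$.

**Proposition 1.** *Keep $\alpha,r,n_1$ fixed, and let the later stages satisfy (5), (7) and $\sum_i\widetilde R_i\le R$. There is $c>0$ such that, for all sufficiently small $\epsilon$, the classification error is at least $opt+c$ with probability at least $1/2$.*

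*Proof.* The first-round range is 3, and the step $6/(2^r-1)$ exceeds $6/\sqrt\alpha$. The number 1 is a grid point because 3 divides $2^r-1$. So all first-round readings of sensor 1 are rounded to 1, except with probability at most $n_1e^{-9\alpha/2}<1/4$. In that case $\tilde\sigma_1=0$ and $\widetilde B_1=1$, whatever the value of $\epsilon$.

The clipped second-round reading $Y$ then satisfies $|Y-1|\le\sigma_1\max(-Z,0)$. Hence $\mathbf EY\ge3/4$ and $0<\operatorname{Var}Y\le\sigma_1^2/2$, so

$$
\theta^*:=\frac{\sigma_1^2\,\mathbf EY}{\operatorname{Var}Y}\ge\frac32 .
$$

Exclude the failure events of Lemma 1, which have total probability at most $1/4$. As $\epsilon\to0$, (3) and (7) give $\theta_1=\theta^*+o(1)$. Sensor 2 is regular and satisfies (6), so $\theta_2=1+o(1)$.

Thus $\mathbf v$ tends to $(\theta^*\alpha,1)$, which is not parallel to $\mathbf a=(\alpha,1)$. By (1), the unquantized rule has excess error bounded away from zero. By Theorem 1, quantizing the test point changes that error by at most $3\epsilon$. ∎

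In this example $K_i\le2$, and the original requirement on $n_1$ is $\alpha^4$ up to logarithms. We may take $r$ close to $\frac12\log_2\alpha$, which exceeds any fixed multiple of $\log K_i+\log\log\alpha$ when $\alpha$ is large. So the original first-round requirements are insufficient if their omitted terms may not depend on $\epsilon$.

## 5. Conclusion

The guarantee of Du et al. follows from one lemma on clipping, one application of Chebyshev's inequality, and a direct bound on the margin $\rho$. The argument makes the omitted terms explicit and needs fewer samples than the original statement. It uses independence of the features to turn coordinatewise relative errors into a small angle. Whether an equally short argument exists for correlated features is a natural next question.
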